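\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\mm}{\mu_{\min}}
\newcommand{\he}{\hat\eta}

\title{An Exponential Separation Between Entropy Regularization Under Every Schedule and Covariance-Based Entropy Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy control is meant to keep reinforcement learning from stalling on an overconfident policy. We compare the two main approaches, for tabular softmax policies, by the time they need to find a good policy. We construct a Markov decision process (MDP) of size polynomial in $n$ whose optimal reward is $1-O(1/n)$, and on which entropy-regularized policy gradient earns $O(1/n)$ for $2^n$ iterations. This happens with exact gradients, a uniform initial policy and a uniform start distribution. It holds for every schedule of the entropy coefficient, even one designed for the instance, subject only to a bound on the step size. This gives a negative answer to a question of Agarwal, Kakade, Lee and Mahajan. In contrast, a rule that detaches logits according to their covariance score finds a near-optimal policy in polynomial time on every MDP with a full-support start distribution. A sparse, sampled form of Clip-Cov does so whenever each state has at most two kinds of action, as in our hard instance.
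\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning (RL) with verifiable rewards is now a standard way to improve the reasoning of language models. Training often stalls once the policy has lost most of its entropy \cite{cui}. The traditional remedy adds a multiple of the entropy to the objective. Covariance-based remedies such as Clip-Cov instead withhold the gradients of selected tokens. Cui et al.\ \cite{cui} found that the second approach works better in practice.

Lei and Baehr \cite{lei} looked for a theoretical reason. Their main explanation is that a fixed entropy coefficient shifts the stationary points, while annealed covariance-based control does not. This leaves the comparison undecided. The entropy coefficient can be annealed too, and unregularized softmax policy gradient already converges to an optimal policy \cite{agarwal}. Its defect is that it can take exponentially long \cite{li}. The question is therefore which remedy removes the exponential plateaus. For entropy regularization, Agarwal et al.\ \cite[Remark~5.2]{agarwal} posed polynomial convergence as an open problem, and Li et al.\ \cite{li} raised the issue again.

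This paper proves the following.
\begin{enumerate}
\item Entropy regularization does not remove the plateaus, however its coefficient is scheduled. A single MDP defeats all constant, annealed, cyclic and adaptive schedules, and the loss is nearly the entire reward (Theorem~\ref{thm:lower}).
\item Detaching logits by their covariance score does remove them, without any regularizer (Theorem~\ref{thm:logit}).
\item When each state offers two kinds of action, it suffices to drop a vanishing fraction of sampled high-covariance tokens (Theorem~\ref{thm:sampled}). Thus Clip-Cov with samples can be exponentially faster than optimally tuned entropy regularization with exact gradients (Corollary~\ref{cor:sep}).
\end{enumerate}

\subsection*{Paper Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and notation. Section~\ref{sec:trad} contains the lower bound and Section~\ref{sec:cov} the upper bounds. Section~\ref{sec:comp} compares them and discusses their scope, and Section~\ref{sec:concl} lists open problems. The proofs are in the Appendix.

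\section{Related Work}
\label{sec:related}

\subsection{Entropy Regularization in Reinforcement Learning}
Entropy bonuses go back to Williams and Peng \cite{williams} and are used in A3C, PPO and soft actor-critic \cite{mnih,ppo,sac}. Mei et al.\ \cite{mei} proved linear convergence to the regularized optimum, with a constant that may be exponentially small. Labbi et al.\ \cite{labbi} give an explicit exponential guarantee for the unregularized problem and note that no polynomial one is known. Polynomial guarantees are available for other methods, including log-barrier regularization \cite{agarwal,zhang}, natural policy gradient \cite{agarwal,cen} and Tsallis parameterizations \cite{labbi}.

\subsection{Lower Bounds for Policy Gradient}
Li et al.\ \cite{li} proved a doubly exponential lower bound without regularization. We borrow their idea of a chain along which delays compound, and their use of extra and replicated states to shape the visitation measure. Our delays have a different cause, and we must also withstand an arbitrary entropy schedule.

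The closest result with regularization is due to Huang et al.\ \cite{huang}. They construct a bandit and a base policy on which gradient ascent with a fixed KL penalty toward that policy needs $\exp(\Omega(\varepsilon^{-1/2}))$ steps to become and remain $\varepsilon$-optimal. Their argument uses the fact that a fixed penalty must be weak to permit accuracy $\varepsilon$. A schedule is under no such constraint, since it can regularize strongly for a while and then stop. Our theorem covers all schedules, starts from the uniform policy, and holds at constant accuracy.

\subsection{Covariance-Based Entropy Control}
Clip-Cov was introduced in \cite{cui}. Lei and Baehr \cite{lei} model it as setting selected logit increments to zero, and we use that model in Section~\ref{sec:logit}. Zhu et al.\ \cite{zhu} observed that downweighting positive reinforcement preserves diversity. Mei and Osband \cite{osband} gate each gradient term by the product of advantage and surprisal, which suppresses rare actions of negative advantage. They prove a local escape bound and an asymptotic $O(1/t)$ rate. Our upper bounds are global and polynomial in all problem parameters.

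\section{Preliminaries and Notation}
\label{sec:prelim}

\subsection{Reinforcement Learning Formulation}
An MDP has a finite state set $\Scal$, $K\ge2$ actions (tokens), a kernel $P$, rewards $r(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$ and a start distribution $\mu$. We write $H=1/(1-\gamma)$ and assume $\mm=\min_s\mu(s)>0$. Values are normalized to lie in $[0,1]$:
\[
V(s)=(1-\gamma)\E_s\sum_{i\ge0}\gamma^i r(s_i,a_i),\qquad Q=(1-\gamma)r+\gamma PV,\qquad A(s,a)=Q(s,a)-V(s).
\]
The objective is $J=\sum_s\mu(s)V(s)$, with maximum $J^*$. The discounted number of visits to $s$ is $N(s)=\sum_i\gamma^i\Pr_\mu(s_i=s)\ge\mu(s)$, and $d=N/H$ is a probability distribution.

\subsection{Softmax Policies, Entropy and Gradients}
The policy is $\pi(a|s)\propto\exp z_{s,a}$, with one logit for each pair. Its entropy at $s$ is $\Hcal_s$. A subscript $t$ denotes iteration $t$. We use three standard identities \cite{agarwal,kakade,lei}, valid for any start distribution:
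\begin{gather}
\frac{\partial J}{\partial z_{s,a}}=N(s)\pi(a|s)A(s,a),\qquad
\frac{\partial\Hcal_s}{\partial z_{s,a}}=-\pi(a|s)\bigl(\log\pi(a|s)+\Hcal_s\bigr),\label{eq:grad}\\
J(\pi')-J(\pi)=\sum_sN^{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a).\label{eq:pd}
\end{gather}
Taking $\pi'$ optimal in \eqref{eq:pd} gives
\begin{equation}
\max_{s,a}A(s,a)\ge(J^*-J)/H.\label{eq:adv}
\end{equation}
We also use that the Hessian of $z\mapsto V(s)$ has operator norm at most $8H^2$. This is \cite[Lemma~7]{mei} in our normalization.

\section{Traditional Entropy Regularization}
\label{sec:trad}

\subsection{Formulation}
Three forms of the method are in use. Each sets $z_{t+1}=z_t+\eta_tg_t$, with a coefficient $\alpha_t\ge0$ and one of the following directions:
\begin{align}
g_t&=\nabla J+\alpha_t\nabla\textstyle\sum_sd(s)\Hcal_s,\tag{R1}\\
g_t&=\nabla J+\alpha_t\textstyle\sum_sd(s)\nabla\Hcal_s,\tag{R2}\\
g_t&=\nabla J+\alpha_t|\Scal|^{-1}\textstyle\sum_s\nabla\Hcal_s.\tag{R3}
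\end{align}
Form (R1) is maximum-entropy RL \cite{sac,mei}. Form (R2) is the usual entropy bonus, which does not differentiate the state distribution \cite{mnih,ppo}. Form (R3) weights the states uniformly, as in \cite{agarwal}. We require only that
\begin{equation}
\eta_t\ge0,\qquad\alpha_t\ge0,\qquad\eta_t(1+\alpha_t)\le H.\label{eq:step}
\end{equation}
For the unnormalized objective the step size is $\eta_t/H$, so \eqref{eq:step} allows steps up to $1/(1+\alpha_t)$. This includes the step sizes used in \cite{mei,li} for discounted MDPs.

\subsection{Limitations of Every Schedule}

\begin{theorem}[Exponential Lower Bound]
\label{thm:lower}
For every sufficiently large integer $n$ there is an MDP $\mathcal M_n$ with uniform $\mu$, with $|\Scal|$, $K$ and $H$ polynomial in $n$, and with $J^*\ge1-5/n$, that has the following property. For each of (R1), (R2) and (R3), and every sequence $(\eta_t,\alpha_t)$ satisfying \eqref{eq:step}, the iterates started at $z_0=0$ satisfy
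\[
J_t\le4/n\qquad\text{for all }t\le2^n.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}. It combines the three lemmas of Section~\ref{sec:dyn}.
\end{proof}

The schedule is chosen after the instance. The theorem therefore covers coefficients set by feedback, such as controllers that track a target entropy. It also covers a penalty $\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s))$ toward the initial policy, because this equals $\log K-\Hcal_s$.

\subsection{The Hard Instance}
Set
\[
M=n^2,\quad R=n^{12},\quad G=n^{13},\quad K=n^{111},\quad
\rho=n^{-1},\quad\kappa=n^{-3},\quad c=1-\kappa,\quad\delta_g=n^{-15},\quad\delta=n^{-30},
\]
and $\gamma=1-\kappa\delta$, so that $H=n^{33}$. A \emph{block} consists of:
\begin{itemize}
\item two absorbing states, \emph{win} and \emph{lose};
\item \emph{level states} $h_k$ and $l_k$ for $1\le k\le M$;
\item $G$ identical \emph{gates};
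\item for each $k$, $R$ \emph{feeders}, at which every action leads to $h_k$.
\end{itemize}
The reward is $1$ at \emph{win} and $0$ elsewhere.

Gates and level states are called \emph{decision states}. Each has one \emph{advance} action (type $1$) and $K-1$ identical \emph{retreat} actions (type $0$). An action $a$ of type $i$ is described by a number $\delta_i$ and a measure $\nu_i$, through
\[
\gamma P(s|s,a)=1-\delta_i,\qquad\gamma P(s'|s,a)=\delta_i\nu_i(s')\quad\text{for }s'\notin\{s,\mathit{lose}\}.
\]
The remaining probability goes to \emph{lose}. In the table, $[s]$ is the point mass at $s$, and $[l_0]$ is the uniform distribution on the gates.
\[
\begin{array}{c|cc|cc}
\text{state}&\delta_1&\nu_1&\delta_0&\nu_0\\\hline
\text{gate}&\delta_g&c\,[\mathit{win}]&\delta_g&0\\
h_k&1&c^2[l_{k-1}]&\delta&c\,[l_k]\\
l_k&1&c\,[h_k]&\delta&\rho\,[\mathit{win}]
\end{array}
\]
These are valid transitions, since each $\nu_i$ has mass at most $c$ and $1-\delta_i+\delta_ic\le\gamma$. The MDP $\mathcal M_n$ is the disjoint union of $K$ identical blocks. The copies serve only to make each gradient step small. Let $\mu_0$ be the reciprocal of the size of one block, so that $\mu_0=(1-o(1))n^{-14}\le n^{-14}$.

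Always advancing earns nearly $1$, while retreating at $l_k$ earns $\rho$. Three features make it hard to learn to advance.

\emph{Delays compound.} Until level $k-1$ is learned, $h_k$ retreats and passes the heavy traffic from its feeders to $l_k$. This quickly teaches $l_k$ that advancing is bad. Once level $k-1$ is learned, $h_k$ advances and the traffic stops. State $l_k$ must then unlearn its lesson from its own small share of the starts.

\emph{Steady regularization closes the gates.} Each gate receives very little traffic. A coefficient far too small to affect the delays already keeps the gates near uniform, and then there is no large reward to find.

\emph{Bursts erase progress.} When a level state has learned to advance, a retreat almost always just repeats that state. The advantage of advancing is then tiny, so the learned choice is weakly held. A burst of regularization strong enough to rescue an unlearned level wipes out the learned ones.

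\subsection{Dynamics Under Regularization}
\label{sec:dyn}
Fix a schedule satisfying \eqref{eq:step}. All times below are integers in $[0,2^n]$. By symmetry all blocks have the same logits, so we follow one block. The gates also share their logits, and we treat them as a single state $l_0$.

\begin{definition}[Locked States, Time and Heat]
A decision state is \emph{locked} if it advances with probability at most $p_*=n^{-62}$. Put $\he_t=\eta_t/(K-1)$. Put $\tau_t=\alpha_t/H$ for (R1) and (R2), and $\tau_t=\alpha_t\mu_0$ for (R3). The \emph{elapsed time} and the \emph{heat} of an interval are
\[
\sigma[a,t)=\sum_{a\le i<t}\he_i,\qquad\Lambda[a,t)=\sum_{a\le i<t}\he_i\tau_i.
\]
\end{definition}

Every decision state is locked at time $0$. The threshold $\vartheta=n^{-12}$ separates hot intervals from cold ones.

\begin{lemma}[Order of Unlocking]
\label{lem:order}
Order the decision states as $l_0,h_1,l_1,\dots,h_M,l_M$. Suppose all are locked at time $a$, and $s$ is locked throughout $[a,t]$. Then every state after $s$ is locked throughout $[a,t]$.
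\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:order}.
\end{proof}

\begin{lemma}[A Hot Past Erases All Progress]
\label{lem:reset}
If $\Lambda[a,t_*)\ge\vartheta\,\sigma[a,t_*)$ for every $a\le t_*$, then all decision states are locked at time $t_*$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:reset}.
\end{proof}

\begin{lemma}[Cold Training Is Slow]
\label{lem:slow}
Let $t_*\le T\le2^n$. Suppose all decision states are locked at time $t_*$, and $\Lambda[t_*,t)\le\vartheta\,\sigma[t_*,t)$ for every $t\in[t_*,T]$. Then $l_n$ is locked throughout $[t_*,T]$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:slow}.
\end{proof}

Every schedule splits into a hot past and a cold remainder: take $t_*$ to maximize $\Lambda[0,t)-\vartheta\sigma[0,t)$. This is why the theorem needs no regularity of $\alpha_t$.

\section{Covariance-Based Entropy Mechanism}
\label{sec:cov}

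\subsection{Clip-Cov on Logits}
\label{sec:logit}
Let $u_{s,a}=d(s)\pi(a|s)A(s,a)$ be the increment proposed by policy gradient with step size $1/H$. The product $(\log\pi(a|s)+\Hcal_s)u_{s,a}$ is the token's contribution to the covariance that governs entropy loss \cite{cui,lei}. We evaluate its first factor at the proposed logit, which prevents overshooting.

\begin{definition}[Logit Clip-Cov]
At iteration $t=0,1,\dots$, toss an independent coin with heads probability $(t+1)^{-2/3}$, and compute
\[
C(s,a)=\bigl(\log\pi(a|s)+\Hcal_s+u_{s,a}\bigr)u_{s,a}.
\]
Add $u_{s,a}$ to $z_{s,a}$ if $C(s,a)\le0$, or if $u_{s,a}<0$ and the coin shows heads. All other logits are detached and stay unchanged.
\end{definition}

\begin{theorem}[Polynomial Convergence on Every MDP]
\label{thm:logit}
Let $X_0=\max_{s,a,a'}\pi_0(a|s)/\pi_0(a'|s)$, which is $1$ for the uniform policy. Under Logit Clip-Cov, $J_t$ is nondecreasing, and for every $T\ge1$,
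\[
\E[J^*-J_T]\le\frac{2500\,X_0^2K^3H^3}{\mm^2\,T^{1/3}}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:logit}.
\end{proof}

The rule does not need to know the target accuracy. It lets probabilities decay no faster than about $t^{-1/3}$, while a rare token that becomes useful recovers at the full speed of policy gradient.

\subsection{Clip-Cov on Sampled Tokens}
The previous rule uses exact advantages and may detach many logits. Practical Clip-Cov drops a few sampled tokens whose score exceeds a threshold. We now analyze a rule of that kind.

An \emph{episode} follows $\pi$ and stops after each action with probability $1-\gamma$. It then returns a verdict in $\{0,1\}$ whose mean is the reward of its last state--action pair. The expected verdict is $V(s)$ for an episode started at $s$, and $Q(s,a)$ for one started at $(s,a)$. If the start is drawn from $\mu$, the last pair has law $d(s)\pi(a|s)$.

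\begin{definition}[Sampled Clip-Cov]
Fix a threshold $\omega$ and a step size $\eta$, and start at $z_0=0$. At each iteration draw $(s,a)$ with probability $d(s)\pi(a|s)$. Let $\hat A$ be the verdict of a fresh episode from $(s,a)$ minus that of an independent episode from $s$. If
\[
\bigl(\log\pi(a|s)+\Hcal_s\bigr)\hat A>\omega,
\]
drop the sample. Otherwise add $\eta\hat A\,\nabla\log\pi(a|s)$ to $z$.
\end{definition}

An iteration costs three episodes of expected length $H$. Call two actions at a state \emph{synonyms} if they have the same reward and transition law. Call an MDP \emph{binary} if each state has at most two classes of synonyms. Every two-action MDP is binary, and so is $\mathcal M_n$.

\begin{theorem}[Polynomial Sample Complexity of Sparse Detachment]
\label{thm:sampled}
There is an absolute constant $c_1>0$ with the following property. Consider a binary MDP and $\varepsilon\in(0,1)$, and put $\Gamma=KH/(\mm\varepsilon)$. Choose $\omega$ so that $\beta=e^{-\omega}\le c_1\Gamma^{-12}$, and set $\eta=\beta^8$ and $T=\lceil\beta^{-19/2}\rceil$. Then Sampled Clip-Cov drops each sample with probability at most $K\beta$, and
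\[
\Pr(J^*-J_T\le\varepsilon)\ge1-\beta^{1/4}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:sampled}.
\end{proof}

\section{Comparative Analysis and Discussion}
\label{sec:comp}

\subsection{Convergence Properties}

\begin{corollary}[Exponential Separation]
\label{cor:sep}
On $\mathcal M_n$, both forms of Clip-Cov reach reward $1-6/n$ from the uniform policy within $n^{O(1)}$ iterations, with probability at least $1-1/n$. Entropy-regularized policy gradient with exact gradients has reward at most $4/n$ for $2^n$ iterations, under every schedule satisfying \eqref{eq:step}.
\end{corollary}
\begin{proof}
On $\mathcal M_n$ the quantities $K$, $H$ and $1/\mm$ are polynomial in $n$. Apply Theorem~\ref{thm:logit} with expected gap $n^{-2}$ and Markov's inequality, Theorem~\ref{thm:sampled} with $\varepsilon=1/n$, and Theorem~\ref{thm:lower}.
\end{proof}

Annealing removes the bias emphasized in \cite{lei}, but it leaves this obstruction in place. Different states need protection at different times, and one global coefficient cannot provide it. The covariance score acts on each token according to that token's own probability and advantage.

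\subsection{Scope}
These are worst-case results for tabular policies. The exponents are large and have not been optimized. The lower bound is exponential in a fixed power of the instance size. It concerns ordinary gradient steps satisfying \eqref{eq:step}, and does not cover preconditioning or a separate coefficient for each state.

Neither upper bound describes the exact implementation of \cite{cui}. Logit Clip-Cov uses the detachment model of \cite{lei} with a selection rule designed here. Sampled Clip-Cov drops every token above the threshold, where \cite{cui} drops a random subset within a window. It also centers log-probabilities and advantages at each state rather than over a batch or a group of responses.

\section{Conclusion}
\label{sec:concl}
No schedule of the entropy coefficient makes softmax policy gradient with steps obeying \eqref{eq:step} a polynomial-time method, whereas covariance-based detachment does. We leave open whether the lower bound holds with a constant number of actions, how sparse sampled detachment behaves beyond binary MDPs, and which of the upper bounds survive parameter sharing.

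\appendix[Proofs]

In Appendices~\ref{app:dyn}--\ref{app:lower}, inequalities between powers of $n$ are asserted for sufficiently large $n$.

\subsection{Reduced Dynamics on the Hard Instance}
\label{app:dyn}

\paragraph{The update}
At feeders and absorbing states all actions are identical, so the policy stays uniform. At each decision state the retreat logits stay equal. From now until the end of Appendix~\ref{app:lower}, $N$ denotes visit counts for a uniform start in one block. The counts in $\mathcal M_n$ are $N/K$.

To treat the three forms together, set
\[
(\lambda,b(s))=(1,N(s))\ \text{for (R1)},\qquad(0,N(s))\ \text{for (R2)},\qquad(0,1)\ \text{for (R3)}.
\]
In all cases $\mu_0\le b\le H$, $\lambda N=\lambda b$, $\tau\le\alpha$ and $\tau b\le\alpha$. Define
\[
D_s=\log K-\Hcal_s\ge0,\qquad U(s)=\E_s\sum_i\gamma^iD_{s_i},\qquad W=V-\lambda\tau U,\qquad\tilde Q=(1-\gamma)r+\gamma PW.
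\]
Then $W(s)=\sum_a\pi(a|s)\tilde Q(s,a)-\lambda\tau D_s$. The objective in (R1) equals $\sum_s\mu(s)W(s)$ up to a constant. Differentiating this Bellman equation for (R1), and using \eqref{eq:grad}, shows that in all three forms the $(s,a)$ coordinate of $g_t$ is
\begin{equation}
\frac{\pi(a|s)}{K}\Bigl[N(s)\Bigl(\tilde Q(s,a)-\sum_{a'}\pi(a'|s)\tilde Q(s,a')\Bigr)-\tau b(s)\bigl(\log\pi(a|s)+\Hcal_s\bigr)\Bigr].\label{eq:unified}
\end{equation}

At a decision state, let $x$ be the advance logit minus a retreat logit, and put
\[
p=\frac{e^x}{e^x+K-1},\quad\phi=p\delta_1+(1-p)\delta_0,\quad q=\frac{p\delta_1}{\phi},\quad f=\phi N,\quad w_i=\sum_{s'}\nu_i(s')W(s'),\quad\Delta=w_1-w_0.
\]
Here $p$ is the probability of advancing, $q$ is the share of departures made by advancing, and $f$ is the discounted flow into the state, including starts. An action of type $i$ has $\tilde Q=(1-\delta_i)W+\delta_iw_i$. The Bellman equation therefore gives
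\begin{equation}
W=w_0+q\Delta-\lambda\tau D/\phi.\label{eq:W}
\end{equation}
The difference of $\tilde Q$ between advancing and retreating is
\[
\delta_1(w_1-W)-\delta_0(w_0-W)=\frac{\delta_0\delta_1}{\phi}\Delta+\lambda\tau(\delta_1-\delta_0)\frac D\phi.
\]
Also $\log p+\Hcal_s=(1-p)x$, and the coordinates \eqref{eq:unified} sum to zero over $a$. Hence
\begin{equation}
x_{t+1}-x_t=\he\,p(1-p)F,\qquad F=N\frac{\delta_0\delta_1}{\phi}\Delta-\tau bE,\qquad E=x-\lambda(\delta_1-\delta_0)\frac D\phi.\label{eq:dyn}
\end{equation}

\paragraph{Flows}
Each decision state passes at most a fraction $c$ of its inflow to other states. Summing over decision states gives $\sum f\le1+c\sum f$, so $\mu_0\le f\le1/\kappa$. A trajectory enters at most one gate and never returns to it after leaving. At a gate we therefore have
\begin{equation}
f\le1/G,\qquad b\ge\min\{1,\mu_0/\delta_g\}=1,\qquad F=cf-\tau bx.\label{eq:gate}
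\end{equation}

\paragraph{Entropy terms}
Put $v=(1-p)K/(K-1)$. Then
\[
D=p\log(pK)+(1-p)\log v=px+\log v,\qquad D\le p\log K+\frac1{K-1}.
\]
At a level state $\phi\ge\max\{p,\delta\}$, so $D/\phi\le2\log K$. At a gate $D/\phi\le(\log K)/\delta_g$. Since $\max U\le\max(D/\phi)+c\max U$ over decision states, we have $U\le n^{19}$. As $W\le V\le1$, it follows that
\begin{equation}
|\Delta|\le1+\lambda\tau n^{19}\le1+\alpha,\qquad|E|\le|x|+2\log K.\label{eq:crude}
\end{equation}
If $x\ge1/2$, then $pK\ge3/2$ and $-\log v\ge1-v\ge p-1/K\ge p/3$. So at a level state
\begin{equation}
x\ge1/2\quad\Longrightarrow\quad E\ge x-D/p=-(\log v)/p\ge1/3.\label{eq:E}
\end{equation}

\paragraph{Steps are small}
As long as $|x|\le2n$, \eqref{eq:crude} gives $|E|\le3n$ and $|F|\le2H(1+\alpha)$. By \eqref{eq:step},
\[
|x_{t+1}-x_t|\le\frac{2H^2}{K-1}\,p(1-p)\le\frac{p(1-p)}n.
\]
If $|x|\ge n$, then $p(1-p)\le Ke^{-n}$. By induction, $|x_t|\le n+1+2^nKe^{-n}\le2n$ for all $t\le2^n$. These bounds therefore hold at all times considered. In particular one step changes $p$ by a factor of at most $e^{1/n}$. We also have $\he_t\le1$ and $\he_t\tau_t\le1$.

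Finally, we use the increasing function of $x$
\[
y=2x+\frac p{1-p}-\frac{1-p}p,\qquad\frac{dy}{dx}=\frac1{p(1-p)}.
\]
The logarithm of $dy/dx$ is $1$-Lipschitz in $x$. By \eqref{eq:dyn} and the mean value theorem,
\begin{equation}
y_{t+1}-y_t=\xi_t\he_tF_t\quad\text{for some }\xi_t\in[1/2,2].\label{eq:y}
\end{equation}
If $p\ge p_*/2$, then $x>1$ and $y\ge-2/p_*$. If $x\le1$, then $y\le3-(K-1)/e$. Thus
\begin{equation}
y\text{ changes by at least }K/4\text{ between the regions }\{x\le1\}\text{ and }\{p\ge p_*/2\}.\label{eq:dist}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:order}}
\label{app:order}
Call a level state \emph{idle} at a given time if $\Delta\le\lambda\tau/12$. Since $\delta_0\delta_1/\phi\le1$ and $\lambda N\le b$, \eqref{eq:dyn} and \eqref{eq:E} give
\begin{equation}
\text{idle and }p\ge p_*/2\quad\Longrightarrow\quad F\le-\tau b/4\le-\mu_0\tau/4.\label{eq:idle}
\end{equation}
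One step cannot take $p$ from below $p_*/2$ to above $p_*$. So \emph{a state that is locked and idle is still locked after the next step.}

Put $\zeta=\vartheta(1+\lambda\tau)$. A locked level state has $q\le p_*/\delta=n^{-32}$ and $D/\phi\le2n^{-32}\log K$. By \eqref{eq:W} and \eqref{eq:crude}, it satisfies
\begin{equation}
|W-w_0|\le\zeta,\qquad2q|\Delta|\le\zeta.\label{eq:locked}
\end{equation}
A locked gate has $W\le V=cp\le\rho$. We draw three consequences.
\begin{enumerate}
\item[(i)] \emph{If $l_{k-1}$ and $l_k$ are locked, then $h_k$ is idle.} Indeed,
\[
\Delta=c^2W(l_{k-1})-cW(l_k)\le-c\kappa\rho+2\zeta\le\lambda\tau/12.
\]
\item[(ii)] \emph{If $h_k$ and $l_k$ are locked, then $l_k$ is idle.} Indeed, $W(h_k)\le c(\rho+\zeta)+\zeta$, so
\[
\Delta=cW(h_k)-\rho\le-\kappa\rho+2\zeta\le\lambda\tau/12.
\]
\item[(iii)] \emph{If the gates are locked, then every $l_k$ with $k\ge1$ is idle.} By \eqref{eq:W} with $\lambda=0$, the largest value $V_{\max}$ of a level state satisfies $V_{\max}\le\max\{cV_{\max},\rho\}$. Hence $V_{\max}\le\rho$, and $\Delta=cW(h_k)-\rho\le0$.
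\end{enumerate}
Suppose $s$ and all later states are locked at some time. By (i) and (ii) all the later states are idle, so they are locked at the next time. The lemma follows by induction. \qed

\subsection{Proof of Lemma~\ref{lem:reset}}
\label{app:reset}

\emph{Step 1: the gates have $x\le1$ at time $t_*$.}
Suppose not. Let $a$ be the earliest time such that $x\ge1/2$ throughout $[a,t_*]$. Since $x_0=0$ and steps are small, $x_a<1<x_{t_*}$. On $[a,t_*)$, \eqref{eq:gate} gives $F\le1/G-\tau/2$. By \eqref{eq:y} and the hypothesis,
\[
y_{t_*}-y_a\le\frac2G\,\sigma[a,t_*)-\frac14\Lambda[a,t_*)\le\Bigl(\frac2G-\frac\vartheta4\Bigr)\sigma[a,t_*)\le0,
\]
a contradiction. In particular the gates are locked at time $t_*$.

\emph{Step 2: closing the gates takes a great deal of heat.}
If the gates are locked throughout $[0,t_*]$, Lemma~\ref{lem:order} finishes the proof. Otherwise let $a_1-1$ be the last time before $t_*$ at which they are unlocked. At time $a_1$ they have $p\ge p_*/2$. By \eqref{eq:gate} and \eqref{eq:y}, each step lowers $y$ by at most $4nH\he\tau$. So \eqref{eq:dist} gives
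\begin{equation}
\Lambda[a_1,t_*)\ge\frac K{16nH}=\frac{n^{77}}{16}\ge\frac{192}{\mu_0p_*}.\label{eq:heat}
\end{equation}

\emph{Step 3: part of this heat locks any idle state.}
Suppose a level state is idle throughout $[a,t_*]$, and $\Lambda[a,t_*)\ge64/(\mu_0p_*)$. We claim that there is $a'\in[a,t_*]$ such that the state is locked throughout $[a',t_*]$ and $\Lambda[a',t_*)\ge\Lambda[a,t_*)/3$.

An idle state that is locked stays locked. So if the state is locked at time $a$, we take $a'=a$. Otherwise its unlocked times in $[a,t_*]$ form an interval $[a,t]$. Let $a_0\le a$ be the earliest time such that $p\ge1/2$ throughout $[a_0,a)$; this interval may be empty. Since the state is locked at time $0$, we have $a_0\ge1$. Then $p<1/2$ at time $a_0-1$, so $p\le2/3$ at time $a_0$ and $y_{a_0}\le4n+2$. Since $y_t\ge-1/p_*$, we get $y_t-y_{a_0}\ge-2/p_*$.

On $[a_0,a)$ we have $\phi\ge1/2$ and $N=f/\phi\le2/\kappa$. By \eqref{eq:crude} and \eqref{eq:E},
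\[
F\le2\delta N(1+\lambda\tau n^{19})-\tau b/3\le4\delta/\kappa-\mu_0\tau/4.
\]
On $[a,t)$ the final bound holds by \eqref{eq:idle}. Summing \eqref{eq:y} gives
\[
-\frac2{p_*}\le\frac{8\delta}\kappa\,\sigma[a_0,t_*)-\frac{\mu_0}8\Lambda[a_0,t).
\]
Now use $\sigma[a_0,t_*)\le\Lambda[a_0,t_*)/\vartheta$ and $64\delta/(\kappa\mu_0\vartheta)\le128/n\le1/4$. We obtain
\[
\Lambda[a_0,t)\le\frac{16}{\mu_0p_*}+\frac14\Lambda[a_0,t_*)\le\frac12\Lambda[a_0,t_*).
\]
Hence $\Lambda[t,t_*)\ge\frac12\Lambda[a_0,t_*)\ge\frac12\Lambda[a,t_*)$, and in particular $t<t_*$. One step carries heat at most $1$, so $a'=t+1$ proves the claim.

\emph{Step 4: conclusion.}
By (iii), every $l_k$ with $k\ge1$ is idle on $[a_1,t_*]$. Apply Step 3 to each, and let $a_2$ be the latest of the resulting times. Then $l_0,\dots,l_M$ are locked on $[a_2,t_*]$, and $\Lambda[a_2,t_*)\ge64/(\mu_0p_*)$ by \eqref{eq:heat}. By (i), every $h_k$ is idle on $[a_2,t_*]$. A second application of Step 3 shows that every $h_k$ is locked at time $t_*$. \qed

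\subsection{Proof of Lemma~\ref{lem:slow}}
\label{app:slow}
Suppose $l_n$ is unlocked at some time in $[t_*,T]$. Let $t_k$ be the first time after $t_*$ at which $l_k$ is unlocked, and put $\sigma_k=\sigma[t_*,t_k)$. By Lemma~\ref{lem:order}, $t_0\le t_1\le\dots\le t_n\le T$. We show that $\sigma_k$ grows geometrically from some point on.

\emph{Step 1: a potential for one level.}
Fix $1\le k\le n$, and write $l=l_k$ and $h=h_k$. At a level state $bp\le q/\kappa$, because $Np=fq$ and $p\le q$. So \eqref{eq:dyn} and $|E|\le3n$ give
\begin{equation}
\bigl|x_{t+1}-x_t-\he\,fq(1-q)\Delta\bigr|\le3n^4\he\tau q.\label{eq:level}
\end{equation}
Define
\[
Y=\frac{1-q_l}{q_l}=\delta(K-1)e^{-x_l},\qquad\Phi=Y+c^2x_h.
\]
By convexity, the increment of $Y$ is at least $-Y$ times the increment of $x_l$. Applying \eqref{eq:level} to both states gives
\begin{equation}
\Phi_{t+1}-\Phi_t\ge\he\bigl[c^2f_hq_h(1-q_h)\Delta_h-f_l(1-q_l)^2\Delta_l-6n^4\tau\bigr].\label{eq:Phi}
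\end{equation}

Let $t\in[t_*,t_k)$. Then $l$ is locked, and so is $h_{k+1}$ by Lemma~\ref{lem:order}. The flow into $l$ comes from starts, from $h$ and from $h_{k+1}$. Hence
\[
f_l=cf_h(1-q_h)+f',\qquad0\le f'\le\mu_0+n^{-32}/\kappa\le2\mu_0.
\]
By \eqref{eq:W} and \eqref{eq:locked}, $W(h)\le cW(l)+q_h\Delta_h$ and $W(l)\le\rho+\zeta$. Thus $\Delta_l=cW(h)-\rho$ satisfies
\[
\Delta_l\le-\kappa\rho+\zeta+cq_h\Delta_h,\qquad\Delta_l\le1,\qquad(1-q_l)^2\Delta_l\le\Delta_l+\zeta.
\]
Apply the third bound, and then the first bound to the flow from $h$ and the second to $f'$. This gives
\[
f_l(1-q_l)^2\Delta_l\le c^2f_hq_h(1-q_h)\Delta_h-\kappa\rho\,cf_h(1-q_h)+2\mu_0+2\zeta/\kappa.
\]
The terms containing $\Delta_h$ cancel in \eqref{eq:Phi}, leaving
\[
\Phi_{t+1}-\Phi_t\ge\he\bigl[n^{-4}cf_h(1-q_h)-n^{-8}-7n^4\tau\bigr].
\]

\emph{Step 2: summation.}
The first term in the bracket is always nonnegative. Before time $t_{k-1}$ the state $h$ is locked, and its feeders give $f_h\ge\gamma R\mu_0$. So this term is at least $n^{-6}/2$ on $[t_*,t_{k-1})$. By hypothesis, $\Lambda[t_*,t_k)\le n^{-12}\sigma_k$. At time $t_k$ we have $Y\le\delta/p_*=n^{32}$, and always $Y\ge0$ and $|x_h|\le2n$. Summing over $[t_*,t_k)$ therefore gives
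\begin{equation}
2n^{32}\ge\Phi_{t_k}-\Phi_{t_*}\ge\tfrac12n^{-6}\sigma_{k-1}-8n^{-8}\sigma_k.\label{eq:rec}
\end{equation}
If $\sigma_{k-1}\ge8n^{38}$, this implies $\sigma_k\ge n^2\sigma_{k-1}/32\ge2\sigma_{k-1}$.

\emph{Step 3: the initial delay.}
Suppose first that the gates have $x\le1$ at time $t_*$. From the last time before $t_0$ at which they have $x\le1$, they have $x>0$ and hence $F\le1$. By \eqref{eq:y} and \eqref{eq:dist}, $\sigma_0\ge K/8\ge8n^{38}$. Step 2 then gives $\sigma_n\ge2^nK/8$. This is impossible, since $\sigma_n\le T\le2^n$.

In general, let $t'$ maximize $\Lambda[0,t)-\vartheta\sigma[0,t)$ over $t\in[0,t_*]$. By the hypothesis on $[t_*,T]$, it is also a maximizer over $[0,T]$. Thus $t'$ satisfies the hypothesis of Lemma~\ref{lem:reset}, and $\Lambda[t',t)\le\vartheta\sigma[t',t)$ for all $t\in[t',T]$. By that lemma and Step 1 of its proof, all decision states are locked at time $t'$ and the gates have $x\le1$. The case already treated, applied with $t'$ in place of $t_*$, shows that $l_n$ is locked throughout $[t',T]\supseteq[t_*,T]$. \qed

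\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
The policy that always advances has $V(h_k)=c^{3k}\ge1-3/n$. The feeders make up a fraction $1-1/n-o(1/n)$ of the states, and a feeder of $h_k$ has value $\gamma V(h_k)$. Hence $J^*\ge1-5/n$.

Fix $T\le2^n$, and let $t_*$ maximize $\Lambda[0,t)-\vartheta\sigma[0,t)$ over $t\in[0,T]$. Then
\[
\Lambda[a,t_*)\ge\vartheta\sigma[a,t_*)\quad(a\le t_*),\qquad\Lambda[t_*,t)\le\vartheta\sigma[t_*,t)\quad(t_*\le t\le T).
\]
By Lemma~\ref{lem:reset}, all decision states are locked at time $t_*$. By Lemmas~\ref{lem:slow} and~\ref{lem:order}, $h_k$ and $l_k$ are locked at time $T$ for every $k>n$. Both have $q\le n^{-32}$, so $V(h_k)\le\rho+2n^{-32}$, and the feeders of $h_k$ obey the same bound. Each block has only $nR+G+2M+2$ states other than these feeders. Therefore
\[
J_T\le\rho+2n^{-32}+(nR+G+2M+2)\mu_0\le4/n.
\]
This proves the theorem. \qed

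\subsection{Proof of Theorem~\ref{thm:logit}}
\label{app:logit}
We omit the state when it is fixed, and write $\pi_a=\pi(a|s)$. Note that $|u_a|\le\pi_a\le1$, and that $\log\pi_a+\Hcal_s=z_a-\bar z$, where $\bar z=\sum_a\pi_az_a$.

\emph{Step 1: probabilities decay slowly.}
If $C\le0$ and $u_a\ne0$, the new logit $z_a+u_a$ lies between $z_a$ and $\bar z$. So the largest logit $z_{\max}$ at a state never increases, and the smallest can decrease only on heads. For $u_a<0$ we have $|u_a|\le\pi_a\le e^{z_a-z_{\max}}$, and hence
\[
e^{z_{\max}-z_a-u_a}\le e^{z_{\max}-z_a}(1+2|u_a|)\le e^{z_{\max}-z_a}+2.
\]
Let $B_t$ be the number of heads before iteration $t$. Then $e^{z_{\max}-z_{\min}}\le X_0+2B_t$, so
\begin{equation}
\pi_t(a|s)\ge\frac1{KX_0(1+2B_t)}.\label{eq:floor}
\end{equation}

\emph{Step 2: every step improves the policy.}
Let $u'_a\in\{0,u_a\}$ be the increment actually applied. It is zero or has the sign of $A_a$. Since $\sum_a\pi_aA_a=0$, the new policy $\pi'$ satisfies
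\[
\sum_a\pi'_aA_a=\frac{\sum_a\pi_aA_a(e^{u'_a}-1)}{\sum_a\pi_ae^{u'_a}}\ge\frac{1-e^{-1}}e\sum_a\pi_aA_au'_a\ge\frac15\sum_a\pi_aA_au'_a.
\]
By \eqref{eq:pd} and $d(s)\ge\mm/H$,
\begin{equation}
J_{t+1}-J_t\ge\frac{\mm^2}{5H}\sum_{(s,a)\text{ updated}}\pi(a|s)^2A(s,a)^2.\label{eq:gain}
\end{equation}

\emph{Step 3: the rate.}
Let $\varepsilon_t=J^*-J_t$, and suppose it is positive. By \eqref{eq:adv}, some pair has $A(s,a)\ge\varepsilon_t/H$. If $C(s,a)\le0$, this pair is updated, and \eqref{eq:floor} bounds its term in \eqref{eq:gain} from below.

If instead $C(s,a)>0$, then $\pi_a\ge e^{-\Hcal_s-1}\ge1/(eK)$. The actions of negative advantage at $s$ then satisfy $\sum\pi|A|\ge\varepsilon_t/(eKH)$, and hence $\sum\pi^2A^2\ge\varepsilon_t^2/(e^2K^3H^2)$. On heads all of them are updated.

In both cases,
\[
\E[\varepsilon_t-\varepsilon_{t+1}\mid\text{past}]\ge\frac{c_0\,\varepsilon_t^2}{Z_t},\qquad c_0=\frac{\mm^2}{40X_0^2K^3H^3},\qquad Z_t=(t+1)^{2/3}+(1+2B_t)^2.
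\]
The mean and variance of $B_t$ are at most $3t^{1/3}$, so $\E Z_t\le62(t+1)^{2/3}$. Put $\bar\varepsilon_t=\E\varepsilon_t$. By Cauchy--Schwarz, $\E[\varepsilon_t^2/Z_t]\ge\bar\varepsilon_t^2/\E Z_t$. If $\bar\varepsilon_T>0$, it follows that for $t<T$,
\[
\frac1{\bar\varepsilon_{t+1}}-\frac1{\bar\varepsilon_t}\ge\frac{\bar\varepsilon_t-\bar\varepsilon_{t+1}}{\bar\varepsilon_t^2}\ge\frac{c_0}{62(t+1)^{2/3}}.
\]
Summing gives $\bar\varepsilon_T\le62/(c_0T^{1/3})$. \qed

\subsection{Proof of Theorem~\ref{thm:sampled}}
\label{app:sampled}
Here $C$ denotes absolute constants, and $c_1$ is taken sufficiently small. Each of $K$, $H$, $|\Scal|$ and $1/\varepsilon$ is at most $\Gamma$, and $\beta^{-3/2}\le\eta T\le2\beta^{-3/2}$. The logits at each state always sum to zero.

\emph{Step 1: the mean update.}
Call $a$ \emph{rare} at $s$ if $\log\pi_a+\Hcal_s<-\omega$. A rare action has $\pi_a<\beta$, and any other action has $\pi_a\ge\beta/K$. Since $\log\pi_a+\Hcal_s\le\log K\le\omega$, a sample is dropped exactly when $a$ is rare and $\hat A=-1$. This has probability at most $K\beta$.

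Put $B_a=\Pr(\hat A=-1\mid s,a)$ if $a$ is rare, and $B_a=0$ otherwise. Put $\bar B=\sum_a\pi_aB_a\le K\beta$. The conditional mean of the update is $\eta g$, where
\begin{equation}
g_{s,a}=d(s)\pi_a(A_a+B_a-\bar B).\label{eq:mean}
\end{equation}
For a rare action, $A_a+B_a=\Pr(\hat A=1\mid s,a)\ge0$, and so $g_{s,a}\ge-K\beta^2$.

\emph{Step 2: the noise.}
Let $\psi$ be a twice continuously differentiable function with $\psi(v)=e^{-v}$ for $v\ge\log\beta-2$ and with $|\psi'|,|\psi''|\le C/\beta$ everywhere. Consider the test functions
\[
z_{s,a},\qquad V(s),\qquad\psi(z_{s,a})-\psi(z_{s,a'}).
\]
There are at most $3|\Scal|K^2\le3\Gamma^2$ of them. Each has gradient and Hessian of norm at most $C/\beta$, and each update has norm at most $2\eta$.

By Taylor's theorem, the increment of a test function $\Psi$ is $\eta\langle\nabla\Psi,g\rangle$, plus a martingale difference of size at most $C\eta/\beta$, plus a remainder of size at most $C\eta^2/\beta$. Up to time $T$ the remainders total at most $C\beta^{11/2}$, and the martingale has variance at most $C\beta^{9/2}$. By Doob's inequality, it exceeds $\beta^2/4$ in absolute value at some time with probability at most $C\beta^{1/2}$. So with probability at least $1-C\Gamma^2\beta^{1/2}\ge1-\beta^{1/4}$,
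\begin{equation}
\Bigl|\Psi(z_t)-\Psi(z_{t'})-\eta\sum_{t'\le i<t}\langle\nabla\Psi,g\rangle(z_i)\Bigr|\le\beta^2\label{eq:noise}
\end{equation}
for all test functions and all $t'\le t\le T$. We work on this event.

\emph{Step 3: a floor on the probabilities.}
Fix a state. For an action $a$ and a time $t$, let $t'\le t$ be the last time at which $a$ was not rare. It exists because no action is rare at time $0$. By Step 1 and \eqref{eq:noise},
\begin{equation}
z_a(t)\ge z_a(t')-\eta-K\beta^2\eta T-\beta^2\ge z_a(t')-1/K.\label{eq:sink}
\end{equation}
Since the logits sum to zero, $Z=\sum_ae^{z_a}\ge K$, and therefore $z_a(t')\ge\log\beta$. So every logit stays above $\log\beta-1$, where $\psi(v)=e^{-v}$.

For synonyms $a,a'$, put $\Psi=e^{-z_a}-e^{-z_{a'}}$. By \eqref{eq:mean},
\[
\langle\nabla\Psi,g\rangle=-d(s)(B_a-B_{a'})/Z.
\]
If $\Psi>0$, then $\pi_a<\pi_{a'}$. Synonyms give $\hat A$ the same law, so $B_a\ge B_{a'}$ and the drift is nonpositive. Apply \eqref{eq:noise} from the step after the last time with $\Psi\le0$. This gives $\Psi\le C\eta/\beta+\beta^2\le2\beta^2$ at all times. Consequently
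\begin{equation}
z_{a'}-z_a\le e^{z_{a'}-z_a}-1=e^{z_{a'}}\Psi\le2\beta^2e^{z_{a'}}.\label{eq:syn}
\end{equation}

We now show by induction that $z_{\max}-z_{\min}\le L:=\log(K/\beta)+3$. Suppose this holds before time $t$. Up to time $t$ all logits are then at most $L+1$, so by \eqref{eq:syn} the logits of synonyms differ by at most $2e^4K\beta\le1/K$. Let $a'$ and $a$ have the largest and smallest logits at time $t$. If they are synonyms, we are done. Otherwise their classes have sizes $k$ and $K-k$ for some $k\ge1$, because the MDP is binary. The zero sum gives $|kz_{a'}+(K-k)z_a|\le1$, and hence
\[
\bigl|z_{a'}-z_a+(K/k)z_a\bigr|\le1\quad\text{at all times up to }t.
\]
At the time $t'$ in \eqref{eq:sink} we have $z_{a'}-z_a\le\log(1/\pi_a)\le\log(K/\beta)$. Between $t'$ and $t$, the logit $z_a$ falls by at most $1/K$. So $z_{a'}-z_a$ rises by at most $3$, which completes the induction. At all times up to $T$, therefore,
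\begin{equation}
|z_{s,a}|\le L,\qquad\pi(a|s)\ge\beta/(e^3K^2).\label{eq:floor2}
\end{equation}

\emph{Step 4: values are almost monotone.}
Let $N_{s_0}$ be the visit counts for the start $s_0$. We have $\sum_a\pi_a|B_a-\bar B|\le2K\beta$, and $v(v+w)\ge-w^2/4$ for all real $v,w$. Hence
\[
\langle\nabla V(s_0),g\rangle=\sum_sN_{s_0}(s)d(s)\sum_a\pi_aA_a\bigl(\pi_aA_a+\pi_a(B_a-\bar B)\bigr)\ge-HK^2\beta^2.
\]
Put $\chi=\mm\varepsilon/(32H)$. By \eqref{eq:noise}, for all $s$ and all $t'\le t\le T$,
\begin{equation}
V_t(s)\ge V_{t'}(s)-3HK^2\beta^{1/2}\ge V_{t'}(s)-\chi.\label{eq:mono}
\end{equation}

\emph{Step 5: conclusion.}
Split $[0,T]$ into $m=\lceil1/\chi\rceil$ consecutive intervals, each of length at least $T/(2m)$. On one of them, say $[t_1,t_2]$, the objective gains at most $1/m\le\chi$. By \eqref{eq:mono}, each state then satisfies $V_{t_2}(s)-V_{t_1}(s)\le2\chi/\mm$. Using \eqref{eq:mono} again,
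\[
|V_t(s)-V_{t_1}(s)|\le3\chi/\mm\le\varepsilon/(8H)\qquad(t_1\le t\le t_2).
\]
So on this interval every advantage stays within $\varepsilon/(4H)$ of its value at $t_1$.

Suppose $J^*-J_T>\varepsilon$. Then $J^*-J_{t_1}>\varepsilon/2$ by \eqref{eq:mono}. By \eqref{eq:adv}, some pair $(s,a)$ has advantage at least $\varepsilon/(2H)$ at time $t_1$, and hence at least $\varepsilon/(4H)$ throughout the interval. By \eqref{eq:mean} and \eqref{eq:floor2}, on this interval
\[
g_{s,a}\ge\frac{\mm}H\cdot\frac\beta{e^3K^2}\Bigl(\frac\varepsilon{4H}-K\beta\Bigr)\ge\frac\beta{C\Gamma^2}.
\]
Since $m\le33\Gamma$, \eqref{eq:noise} shows that $z_{s,a}$ rises by at least
\[
\frac{\beta^{-1/2}}{C\Gamma^3}-1\ge\frac{\beta^{-1/4}}C-1>2L.
\]
This contradicts \eqref{eq:floor2}. \qed

\end{document}
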